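\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Qq}{\mathbb{Q}}
\newcommand{\Zz}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{The functional equation of generalized entropies on two lines, and Hecke operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bennequin and Vigneaux characterized the entropy of degree $\alpha>0$, up to a factor, as the only measurable solution of a functional equation imposed on a whole triangle. We show that two particular segments of the triangle suffice: for every real $\alpha$, a measurable function that satisfies the equation on them equals a multiple of the entropy almost everywhere. For $\alpha\neq1,2$, the equality holds everywhere and measurability is not needed. No single line suffices. In Shannon's case $\alpha=1$, the proof uses cocycles of the modular group and the spectral gap of Hecke operators.
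\end{abstract}

\section{Motivation and results}

Let $\alpha$ be a real number. This article concerns the functions $u:(0,1)\to\Rr$ that satisfy
\begin{equation}\label{main}
u(1-x)+(1-x)^\alpha u\left(\frac{y}{1-x}\right)=u(y)+(1-y)^\alpha u\left(\frac{1-x-y}{1-y}\right)
\end{equation}
on a one-dimensional part of the triangle $\Delta=\{(x,y): x,y>0,\ x+y<1\}$.

The equation expresses the chain rule for an experiment whose three outcomes have probabilities $y$, $1-x-y$ and $x$. On the left, one first asks whether the third outcome occurred, and then separates the other two. On the right, one starts with the first outcome. A solution on all of $\Delta$ is the entropy of degree $\alpha$, defined by
\[
s_1(x)=-x\log_2x-(1-x)\log_2(1-x),\qquad
s_\alpha(x)=\frac{x^\alpha+(1-x)^\alpha-1}{1-\alpha}\quad(\alpha\neq1).
\]
Bennequin and Vigneaux \cite[Thm.~1.1]{BV} proved that, for $\alpha>0$, the multiples of $s_\alpha$ are the only measurable functions on $[0,1]$ that satisfy \eqref{main} for all $x,y\in[0,1)$ with $x+y\le1$. They did not assume the symmetry $u(x)=u(1-x)$.

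We keep only the instances of the chain rule in which one of the two questions on the left amounts to tossing a fair coin. These form the segments
\[
L_1=\{(x,y)\in\Delta: x=1/2\},\qquad L_2=\{(x,y)\in\Delta: y/(1-x)=1/2\}.
\]
Our main theorem says that they already determine a measurable $u$, up to a factor and a null set.

\begin{theorem}\label{thm:main}
Let $\alpha\in\Rr$, and let $u:(0,1)\to\Rr$ be Lebesgue measurable. Suppose that \eqref{main} holds at almost every point of $L_1\cup L_2$, with respect to length. Then $u=\lambda s_\alpha$ almost everywhere, where $\lambda=u(1/2)/s_\alpha(1/2)$.
\end{theorem}

The proof has an algebraic ingredient and an ergodic one. The terms used in the second are defined in Section~\ref{sec:modular}.

\begin{theorem}[Elimination]\label{thm:alg}
Let $u:(0,1)\to\Rr$ be any function that satisfies \eqref{main} at every point of $L_1\cup L_2$. If $\alpha\notin\{1,2\}$, then $u$ is a multiple of $s_\alpha$. If $\alpha=1$, then $u(x)=u(1-x)$ for all $x$.
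\end{theorem}

\begin{theorem}[Rigidity]\label{thm:rigid}
Every real measurable cocycle of the linear action of $SL_2(\Zz)$ on $\Rr^2$ that is Hecke invariant and homogeneous of degree $k\ge0$ is a coboundary.
\end{theorem}

The number of lines is minimal, and the exceptions $\alpha=1,2$ are unavoidable.

\begin{theorem}[Optimality]\label{thm:opt}\leavevmode
\begin{enumerate}
\item[(a)] For every $\alpha\in\Rr$ and every line $L$ that meets $\Delta$, the Borel functions satisfying \eqref{main} at every point of $L\cap\Delta$ form an infinite-dimensional space modulo null functions.
\item[(b)] Let $\alpha\in\{1,2\}$. For every countable family of lines, some nonzero function with countable support satisfies \eqref{main} at every point of $\Delta$ on these lines.
\end{enumerate}
\end{theorem}

For symmetric $u$, equation \eqref{main} is the fundamental equation of information. Much of its history concerns the regularity required when $\alpha=1$: integrability in Tverberg \cite{Tverberg}, measurability in Lee \cite{Lee}, and boundedness on a set of positive measure in Diderrich \cite{Diderrich}. Kannappan and Ng \cite{KN} treated measurable solutions without symmetry. Dar\'oczy \cite{Daroczy} found that symmetric solutions need no regularity when $\alpha\ne1$. Maksa \cite{Maksa} obtained the general solution on $\Delta$ of an equation with four unknown functions that includes \eqref{main}. See \cite{GM} for a survey. All these results assume the equation on the whole open triangle at least, and we know of no earlier one that assumes it only on finitely many lines.

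Analogous questions have been studied for other equations. Cauchy's equation along a curve is treated by Zdun \cite{Zdun} and Paneah \cite{Paneah}. For continuous trace-form entropies that are unbounded above, Bom and Bessa \cite{BB} reduce composability to products of arbitrary distributions with two uniform ones.

Several ideas in our proofs have precedents. The modular group was brought into this problem in \cite{BV}, to prove symmetry at rational points from the diagonal $x=y$ and the boundary. Lemma~\ref{lem:quadratic} is a version, without symmetry, of Dar\'oczy's device of decomposing a product distribution in two ways. Theorem~\ref{thm:rigid} follows Popa's principle of spectral gap rigidity \cite{Popa}, which has been applied to cocycles of arithmetic groups with countable targets in \cite{DIP,DV}. Our proof of it combines the bound of Clozel, Oh and Ullmo on Hecke operators \cite{COU} with a criterion of Moore and Schmidt \cite{MS}. It replaces the classical smoothing argument, which integrates in $x$ with $y$ fixed and is therefore unavailable on $L_1\cup L_2$.

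The theorem of Bennequin and Vigneaux is recovered as follows.

\begin{cor}\label{cor}
A measurable function that satisfies \eqref{main} on all of $\Delta$ is a multiple of $s_\alpha$ on $(0,1)$. So is a continuous function that satisfies \eqref{main} on $L_1\cup L_2$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}, we may suppose that $u=0$ outside a null set. This settles the continuous case. In the other case, fix $y$. The three remaining arguments in \eqref{main} are nonconstant homographies of $x$, so they avoid the null set for almost every $x\in(0,1-y)$. Hence $u(y)=0$.
\end{proof}

In the setting of \cite{BV}, the boundary instances $x=0$ and $y=0$ give in addition $u(1)=u(0)=0$.

\section{The modular group and Hecke operators}\label{sec:modular}

Let $G=SL_2(\Rr)$ and $\Gamma=SL_2(\Zz)$ act on column vectors $v=(a,b)$. Put
\[
S=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
n_t=\begin{pmatrix}1&t\\0&1\end{pmatrix},\qquad
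\delta=\begin{pmatrix}\sqrt2&0\\0&1/\sqrt2\end{pmatrix},
\]
and let $T=n_1$ and $U=ST^{-1}S^{-1}$, so that $U(a,b)=(a,a+b)$. We have
\[
\delta n_t\delta^{-1}=n_{2t},\qquad \delta U^2\delta^{-1}=U,\qquad S^{-1}\delta=\delta^{-1}S^{-1}.
\]
The group $\Gamma/\{\pm I\}$ has the presentation $\langle S,T\mid S^2,(ST)^3\rangle$ \cite[Ch.~VII]{Serre}.

The subgroup $\Gamma_0(2^j)=\Gamma\cap\delta^{-j}\Gamma\delta^j$ consists of the matrices whose lower left entry is divisible by $2^j$. The Euclidean algorithm, applied to the first column, shows that $-I$, $T$ and $U^2$ generate $\Gamma_0(2)$.

Throughout Sections \ref{sec:modular}, \ref{sec:rigid} and \ref{sec:meas}, identities between measurable functions hold almost everywhere, for each fixed value of the group element or parameter involved. A \emph{cocycle} is a family of measurable functions $\omega(\gamma,\cdot):\Rr^2\to\Rr$, $\gamma\in\Gamma$, such that
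\[
\omega(\gamma\gamma',v)=\omega(\gamma,\gamma'v)+\omega(\gamma',v).
\]
It is a \emph{coboundary} if $\omega(\gamma,v)=\Psi(\gamma v)-\Psi(v)$ for a measurable $\Psi$, called a \emph{primitive}. It is \emph{homogeneous of degree $k$} if $\omega(\gamma,rv)=r^k\omega(\gamma,v)$ for all $r>0$. We call it \emph{Hecke invariant} if
\begin{equation}\label{hecke}
\omega(\delta\gamma\delta^{-1},\delta v)=\omega(\gamma,v)\qquad\text{for all }\gamma\in\Gamma_0(2).
\end{equation}

\begin{lem}\label{lem:build}
Let $\omega_S,\omega_T$ be even measurable functions on $\Rr^2$, and put $\chi=\omega_T+\omega_S\circ T$. Suppose that
\begin{gather}
\omega_S(v)+\omega_S(Sv)=0,\qquad \chi(a,b)+\chi(-b,a+b)+\chi(-a-b,a)=0,\label{rel1}\\
\omega_S(\delta v)=\omega_S(v),\qquad \omega_T(\delta v)+\omega_T(T\delta v)=\omega_T(v).\label{rel2}
\end{gather}
Then there is a Hecke invariant cocycle with $\omega(S,\cdot)=\omega_S$, $\omega(T,\cdot)=\omega_T$ and $\omega(-I,\cdot)=0$.
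\end{lem}

\begin{proof}
Since $ST(a,b)=(-b,a+b)$, the identities \eqref{rel1} say that the cocycle of the free group defined by $\omega_S,\omega_T$ vanishes on both relators. It thus descends to $\Gamma/\{\pm I\}$, acting on even functions, and we pull it back to $\Gamma$.

Both sides of \eqref{hecke} are cocycles of $\Gamma_0(2)$, so the elements on which they agree form a subgroup. This subgroup contains $-I$ and, by \eqref{rel2}, also $T$. To treat $U^2=ST^{-2}S^{-1}$, put $v'=S^{-1}\delta v$, so that $S^{-1}v=\delta v'$. As $S^{-1}=-S$,
\begin{align*}
\omega(U^2,v)&=\omega_S(\delta T^{-1}v')+\omega(T^{-2},\delta v')+\omega_S(v)\\
&=\omega_S(T^{-1}v')+\omega(T^{-1},v')+\omega_S(\delta v)=\omega(U,\delta v).\qedhere
\end{align*}
\end{proof}

We use two known theorems. Let $\mu$ be the invariant probability on $X=\Gamma\backslash G$.

\medskip\noindent\textbf{Ergodicity} (Hedlund, Moore; see \cite{BM}). \emph{The horocycle flow $x\mapsto xn_t$ on $(X,\mu)$ is ergodic. Every subgroup of finite index in $\Gamma$ acts ergodically on $\Rr^2$ with Lebesgue measure.}

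\medskip
In particular, if $\Psi$ is a primitive of a Hecke invariant cocycle, then
\begin{equation}\label{const}
\Psi\circ\delta-\Psi\quad\text{is constant,}
\end{equation}
because \eqref{hecke} makes this function invariant under $\Gamma_0(2)$.

Next, let $\nu_j$ be the invariant probability on $Y_j=\Gamma_0(2^j)\backslash G$. The maps $p_1(g)=\Gamma g$ and $p_2(g)=\Gamma\delta^jg$ from $Y_j$ to $X$ both send $\nu_j$ to $\mu$. The normalized Hecke operator $\mathcal T_j$ of the double coset $\Gamma\delta^j\Gamma$ is given on $L^2(X)$ by
\[
\langle\mathcal T_j\phi,\psi\rangle=\int_{Y_j}(\phi\circ p_2)(\psi\circ p_1)\,d\nu_j .
\]
For even $j$, the matrix $\delta^j$ lies in $SL_2(\Qq)$.

\medskip\noindent\textbf{Spectral gap} (a special case of \cite[Thm.~1.1]{COU}). \emph{The norm of $\mathcal T_j$ on the functions of mean zero in $L^2(X)$ tends to $0$ as $j\to\infty$ through even values.}

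\medskip
Fix $j$ such that this norm is at most $1/2$, and write $Y=Y_j$ and $\nu=\nu_j$. For every measurable $A\subset X$ with $\mu(A)\le1/2$, we obtain
\begin{equation}\label{expand}
\nu(p_1^{-1}A\cap p_2^{-1}A)\le\mu(A)^2+\tfrac12\mu(A)(1-\mu(A))\le\tfrac34\mu(A).
\end{equation}

\section{Elimination: proof of Theorem \ref{thm:alg}}\label{sec:alg}

For $a,b>0$, put
\[
F(a,b)=(a+b)^\alpha u\left(\frac a{a+b}\right).
\]
This function is homogeneous of degree $\alpha$. If $(a,b,c)$ is a positive multiple of $(y,1-x-y,x)$, then \eqref{main} takes the classical form
\begin{equation}\label{assoc}
F(a,b)+F(a+b,c)=F(a,b+c)+F(b,c).
\end{equation}
The segment $L_1$ corresponds to $c=a+b$, and $L_2$ to $a=b$.

Since $s_\alpha(1/2)\ne0$, we may subtract a multiple of $s_\alpha$ and suppose that $u(1/2)=0$, that is, $F(a,a)=0$. The triples $(a,a,b)$ and $(a,b,a+b)$ then give, for all $a,b>0$,
\begin{align}
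F(2a,b)&=F(a,b)+F(a,a+b),\label{A}\\
F(a,b)&=F(a,a+2b)+F(b,a+b).\label{B}
\end{align}
The next two lemmas use only \eqref{A}, \eqref{B} and homogeneity. Together they prove Theorem~\ref{thm:alg}.

Let $q=2^\alpha$, and define operators on functions of two positive variables by
\[
(D\phi)(a,b)=\phi(2a,b),\qquad (N\phi)(a,b)=\phi(a,a+b).
\]
They satisfy $DN=N^2D$, and \eqref{A} reads $DF=(1+N)F$.

\begin{lem}\label{lem:quadratic}
If $\alpha=1$, then $F$ is symmetric. If $\alpha\neq1$, then $(D^2-qD+q)F=0$.
\end{lem}

\begin{proof}
Let $H(a,b)=F(a,b)-F(b,a)$. Equation \eqref{A} at $(a,2b)$ and at $(b,a)$ gives
\[
F(a,a+2b)=qF(a,b)-F(a,2b),\qquad F(b,a+b)=F(2b,a)-F(b,a).
\]
Substituting in \eqref{B} yields the first of the following identities. The second follows from it by exchanging $a$ and $b$.
\begin{align}
H(a,2b)&=(q-1)F(a,b)-F(b,a),\notag\\
H(2a,b)&=F(a,b)-(q-1)F(b,a).\label{H}
\end{align}
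Their sum is $H(a,2b)+H(2a,b)=qH(a,b)$. Replacing $a$ by $2a$, we get
\[
(D^2-qD+q)H=0.
\]
Moreover, \eqref{H} can be written $(q-2)F=(q-1-D)H$. If $q\ne2$, it follows that $D^2-qD+q$ annihilates $F$. If $q=2$, then $DH=H$, and so $0=(D^2-2D+2)H=H$.
\end{proof}

\begin{lem}\label{lem:roots}
If $\alpha\notin\{1,2\}$, then $F=0$. If $\alpha=2$, then $NF=F$ and $DF=2F$.
\end{lem}

\begin{proof}
We have $D^2F=(1+N^2)(1+N)F$. Hence Lemma~\ref{lem:quadratic} gives $Q(N)F=0$, where
\[
Q(z)=(1+z)(1+z^2)-qz.
\]
Let $P$ be the monic generator of the ideal of real polynomials $R$ with $R(N)F=0$. Then $P$ divides $Q$. It also divides $(1+z)P(z^2)$, because
\[
0=DP(N)F=P(N^2)(1+N)F.
\]
Neither $0$ nor $-1$ is a root of $Q$. The complex roots of $P$ therefore form a finite set of nonzero numbers that is stable under squaring. Any such root $\zeta$ has modulus one, and $Q(\zeta)=0$ becomes
\[
q=(1+\zeta)(\zeta+\bar\zeta).
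\]
Since $q$ is real and nonzero, $\zeta$ is real. Thus $\zeta=1$ and $q=4$.

If $q\ne4$, we conclude that $P=1$, so $F=0$. If $q=4$, then $1$ is a simple root of $Q=(z-1)(z^2+2z-1)$, so $P$ divides $z-1$.
\end{proof}

\section{Rigidity: proof of Theorem \ref{thm:rigid}}\label{sec:rigid}

As no integrability is assumed, we work with tightness instead of norms. A family $(w_t)$ of real measurable functions on a probability space is \emph{tight} if the measure of $\{|w_t|>R\}$ tends to $0$ as $R\to\infty$, uniformly in $t$. A single function is tight. Tightness is preserved by finite linear combinations, and by composition with measure-preserving maps, which may depend on $t$. A tight family of constants is bounded.

\begin{lem}\label{lem:tight}
Let $(w_t)$ be measurable functions on $X$, and let $m_t$ be a median of $w_t$. If $(w_t\circ p_2-w_t\circ p_1)$ is tight on $Y$, then $(w_t-m_t)$ is tight on $X$.
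\end{lem}

\begin{proof}
Given $\varepsilon>0$, choose $R>0$ such that $\nu\{|w_t\circ p_2-w_t\circ p_1|>R\}\le\varepsilon$ for all $t$. Fix $t$ and put $A_i=\{w_t>m_t+iR\}$ for $i\ge0$, so that $\mu(A_i)\le1/2$. Apart from a set of measure at most $\varepsilon$, the set $p_1^{-1}A_{i+1}$ is contained in $p_1^{-1}A_i\cap p_2^{-1}A_i$. By \eqref{expand},
\[
\mu(A_{i+1})\le\tfrac34\mu(A_i)+\varepsilon.
\]
Hence $\mu(A_i)\le(3/4)^i+4\varepsilon$, independently of $t$. The same argument applies to $-w_t$.
\end{proof}

The next lemma is the criterion of Moore and Schmidt \cite{MS}. We include a proof.

\begin{lem}\label{lem:MS}
Let $(w_t)_{t\in\Rr}$ be a tight family on $X$ with $w_{s+t}(x)=w_s(x)+w_t(xn_s)$. Then there is a measurable $W:X\to\Rr$ such that $w_t(x)=W(xn_t)-W(x)$.
\end{lem}

\begin{proof}
The maps $\tau_t(x,r)=(xn_t,r+w_t(x))$ induce a group of linear isometries of $L^2(X\times\Rr)$. Choose $R>0$ such that $\mu\{|w_t|\le R\}\ge1/2$ for all $t$, and let $\xi$ be the indicator of $X\times[-R,R]$. Then $\langle\xi\circ\tau_t,\xi\rangle\ge R/2$ for all $t$. Consequently, the element $\eta$ of least norm in the closed convex hull of the $\xi\circ\tau_t$ is nonzero. Being unique, it is invariant:
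\[
\eta(xn_t,r+w_t(x))=\eta(x,r).
\]
By ergodicity, the total mass of the measure $\eta(x,r)^2\,dr$ is a finite positive constant for almost every $x$. Let $W(x)$ be the least median of this measure. The measure attached to $xn_t$ is the translate by $w_t(x)$ of the one attached to $x$, so $W(xn_t)=W(x)+w_t(x)$.
\end{proof}

Now let $\omega$ be as in Theorem~\ref{thm:rigid}, and let $e=(1,0)$. Choose a Borel fundamental domain for the free action of $\Gamma$ on $G$. For $g$ in this domain and $\gamma\in\Gamma$, set $\Phi(\gamma g)=\omega(\gamma,ge)$. The cocycle identity gives, on $G$,
\begin{equation}\label{Phi}
\Phi(\gamma g)-\Phi(g)=\omega(\gamma,ge).
\end{equation}
Since $n_te=e$, the functions
\[
w_t(g)=\Phi(gn_t)-\Phi(g)
\]
descend to $X$. They satisfy $w_{s+t}(x)=w_s(x)+w_t(xn_s)$. We show that they are tight.

Iterating \eqref{hecke} gives $\omega(\delta^j\gamma\delta^{-j},\delta^jv)=\omega(\gamma,v)$ for $\gamma\in\Gamma_0(2^j)$. By \eqref{Phi}, the function $\kappa(g)=\Phi(\delta^jg)-\Phi(g)$ therefore descends to $Y$. Furthermore,
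\[
w_t(\delta^jg)-w_t(g)=\kappa(gn_t)-\kappa(g).
\]
The right-hand side is tight on $Y$, because $n_t$ preserves $\nu$. By Lemma~\ref{lem:tight}, there are constants $m_t$ such that $(w_t-m_t)$ is tight.

To bound $m_t$, we use homogeneity. As $\delta e=\sqrt2\,e$, the function $\beta(g)=\Phi(g\delta)-2^{k/2}\Phi(g)$ descends to $X$. From $\delta n_t=n_{2t}\delta$ we get
\[
w_t(x\delta)=2^{k/2}w_{2t}(x)+\beta(xn_{2t})-\beta(x).
\]
Thus the constants $m_t-2^{k/2}m_{2t}$ form a tight, hence bounded, family. In the same way, $w_{2t}(x)=w_t(x)+w_t(xn_t)$ shows that $m_{2t}-2m_t$ is bounded. It follows that $(2^{1+k/2}-1)m_t$ is bounded. Hence $m_t$ is bounded and $(w_t)$ is tight.

Take $W$ from Lemma~\ref{lem:MS} and lift it to $G$. The function $\Phi-W$ still satisfies \eqref{Phi}, and it is invariant under right translation by each $n_t$. These matrices form the stabilizer of $e$. By Fubini's theorem, $\Phi(g)-W(g)=\Psi(ge)$ for a measurable function $\Psi$ on $\Rr^2$, which is a primitive of $\omega$. \qed

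\section{Measurable solutions: proof of Theorem \ref{thm:main}}\label{sec:meas}

Subtract $\lambda s_\alpha$, so that $u(1/2)=0$. We must prove that $F=0$ almost everywhere. Equations \eqref{A} and \eqref{B} hold whenever $a/b$ lies outside a null set $Z$. Enlarge $Z$ to a null set invariant under the countable group $PGL_2(\Qq)$, and redefine $F(a,b)=0$ for $a/b\in Z$. Both equations now hold everywhere. For $\alpha\notin\{1,2\}$, Lemma~\ref{lem:roots} finishes the proof.

\begin{lem}\label{lem:double}
A measurable $h:(0,\infty)\to\Rr$ with $h(s+1)=h(s)$ and $h(2s)=2h(s)$ vanishes almost everywhere.
\end{lem}

\begin{proof}
Regard $h$ as a function on $\Rr/\Zz$. Doubling preserves Lebesgue measure, so $h$ and $2h$ have the same distribution. For $\varepsilon>0$, the set $\{|h|>\varepsilon\}$ thus has the same measure as $\{|h|>2^n\varepsilon\}$, and this tends to zero.
\end{proof}

If $\alpha=2$, Lemma~\ref{lem:roots} shows that $h(s)=F(1,s)$ has period $1$ and that $2h(2s)=F(2,2s)=4h(s)$. Hence $h=0$ almost everywhere.

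From now on $\alpha=1$, so $F$ is symmetric. We extend it to real arguments, as one does for Shannon entropy (see \cite{Kontsevich}). Among three nonzero reals with $a+b+c=0$, exactly two have the same sign. Define $[a,b,c]$ to be this sign times the value of $F$ at the absolute values of those two numbers. The bracket is invariant under permutations, and $[ra,rb,rc]=r[a,b,c]$ for every real $r\ne0$. Put
\[
f(s)=[s,1,-1-s],
\]
so that $f(s)=F(s,1)$ for $s>0$.

\begin{lem}\label{lem:f}
For almost every $s\in\Rr$,
\begin{equation}\label{frel}
f(-1-s)=f(s),\qquad f(s)=sf(1/s),\qquad 2f(s/2)=f(s)+f(s+1).
\end{equation}
\end{lem}

\begin{proof}
The first two identities follow from the symmetry and homogeneity of the bracket. By the first, the third is unchanged under $s\mapsto-2-s$, so we may assume that $s>-1$. For $s>0$, it is \eqref{A} at $(1,s)$. For $s=-a\in(-1,0)$ and $b=1-a$, we have
\[
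2f(s/2)=-F(a,a+2b),\qquad f(s)=-F(a,b),\qquad f(s+1)=F(b,a+b),
\]
and the identity is \eqref{B}.
\end{proof}

We apply Theorem~\ref{thm:rigid} twice. The first application produces a function that plays the role of the logarithm in Shannon's formula.

\begin{lem}\label{lem:ell}
There is a measurable $\ell:\Rr\to\Rr$ such that
\begin{gather}
f(s)=(s+1)\ell(s+1)-s\ell(s),\label{fl}\\
\ell(2s)=\ell(s),\qquad \ell(-s)=\ell(s),\qquad \ell(1/s)=-\ell(s),\label{lsym}\\
\ell(s+1)=\ell(s)+\ell(1+1/s).\label{three}
\end{gather}
\end{lem}

\begin{proof}
Take $\omega_S=0$ and $\omega_T(a,b)=b\,[a,b,-a-b]=b^2f(s)$, where $s=a/b$. The three-term sum in \eqref{rel1} equals
\[
\bigl(b-(a+b)+a\bigr)[a,b,-a-b]=0.
\]
The second condition in \eqref{rel2} reads $\frac12b^2(f(2s)+f(2s+1))=b^2f(s)$, which holds by \eqref{frel}. Lemma~\ref{lem:build} gives a Hecke invariant cocycle, homogeneous of degree $2$. By Theorem~\ref{thm:rigid}, it has a primitive $\Psi$. This primitive is even, since $\omega(-I,\cdot)=0$.

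For $r>0$, the function $\Psi(rv)-r^2\Psi(v)$ is $\Gamma$-invariant, hence equal to a constant $C(r)$. Computing $C(2r)$ in two ways gives
\[
C(r)+r^2C(2)=C(2)+4C(r),
\]
so $C(r)=(r^2-1)C(2)/3$. After adding $C(2)/3$ to $\Psi$, we may suppose that $\Psi$ is homogeneous of degree $2$. The constant in \eqref{const} is then zero. By Fubini's theorem, $\Psi(a,b)=ab\,\ell(a/b)$ for a measurable $\ell$. The identities
\[
\Psi\circ T-\Psi=\omega_T,\qquad \Psi\circ\delta=\Psi,\qquad \Psi\circ S=\Psi
\]
become, respectively, \eqref{fl}, $\ell(2s)=\ell(s)$ and $\ell(-1/s)=-\ell(s)$.

Insert \eqref{fl} in $f(-1-s)=f(s)$. The result says that $h(s)=s(\ell(s)-\ell(-s))$ has period $1$. Since also $h(2s)=2h(s)$, Lemma~\ref{lem:double} shows that $\ell$ is even. This proves \eqref{lsym}. Finally, $f(s)=sf(1/s)$ becomes
\[
(s+1)\ell(s+1)-s\ell(s)=(s+1)\ell(1+1/s)+\ell(s),
\]
which is \eqref{three}.
\end{proof}

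\begin{lem}\label{lem:zero}
A measurable $\ell$ that satisfies \eqref{lsym} and \eqref{three} vanishes almost everywhere.
\end{lem}

\begin{proof}
This time take $\omega_T=0$ and $\omega_S(a,b)=\ell(s)$, where $s=a/b$. The three-term sum in \eqref{rel1} equals
\[
\ell(s+1)+\ell\left(\frac s{s+1}\right)+\ell\left(-\frac1s\right)=\ell(s+1)-\ell(1+1/s)-\ell(s)=0.
\]
The other conditions of Lemma~\ref{lem:build} follow from \eqref{lsym}. We obtain a Hecke invariant cocycle of degree $0$, which has a primitive $\Psi$ by Theorem~\ref{thm:rigid}.

The function $\Psi$ is $T$-invariant. By \eqref{const}, it is also invariant under
\[
\delta^{-i}T\delta^i:(a,b)\mapsto(a+2^{-i}b,b)\qquad(i\ge0).
\]
For almost every $b$, the function $\Psi(\cdot,b)$ thus has arbitrarily small periods, and is almost everywhere constant. Write $\Psi(a,b)=\Lambda(b)$. Then $\Psi\circ S-\Psi=\omega_S$ gives
\[
\ell(a/b)=\Lambda(a)-\Lambda(b).
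\]
For each $r>0$, it follows that $\Lambda(ra)-\Lambda(a)=\Lambda(rb)-\Lambda(b)$ for almost every $(a,b)$. Both sides are therefore a constant $C(r)$, and $C(rr')=C(r)+C(r')$ for all $r,r'>0$. By Fubini's theorem, $C=\ell$ almost everywhere on $(0,\infty)$. Hence $C$ is measurable, and so is a multiple of the logarithm. Since $\ell(2s)=\ell(s)$, this multiple is zero. As $\ell$ is even, the lemma follows.
\end{proof}

By \eqref{fl}, $f=0$ almost everywhere. This completes the proof of Theorem~\ref{thm:main}.

\section{Optimality: proof of Theorem \ref{thm:opt}}

We drop the normalization $u(1/2)=0$ and write $f(s)=F(s,1)$ for $s>0$. Equation \eqref{assoc} becomes
\begin{equation}\label{four}
b^\alpha f(r_1)+c^\alpha f(r_2)-(b+c)^\alpha f(r_3)-c^\alpha f(r_4)=0,
\end{equation}
where
\[
r_1=\frac ab,\qquad r_2=\frac{a+b}c,\qquad r_3=\frac a{b+c},\qquad r_4=\frac bc.
\]
We always have $r_3<r_1$, $r_3<r_2$ and $r_4<r_2$. Along a single line, we shall prescribe $f$ on an interval and extend it outwards. We say that two functions \emph{meet} if they agree at some point.

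\begin{lem}\label{lem:extend}
Consider two relations with finitely many terms,
\[
\mathrm{(R)}\quad\sum_i w_i(\tau)f(\rho_i(\tau))=0,\qquad\qquad
\mathrm{(R')}\quad\sum_i w'_i(\tau)f(\rho'_i(\tau))=0,
\]
for $\tau\ge\tau_0$. Suppose that the coefficients are continuous and nowhere zero, and that the arguments are nonconstant homographies mapping $[\tau_0,\infty)$ into $(0,\infty)$. Let $J_\tau=[m(\tau),M(\tau)]$ be the smallest interval containing all the arguments at $\tau$. Assume that:
\begin{enumerate}
\item[(i)] $M=\max_i\rho_i$ and $m=\min_i\rho'_i$; moreover $M$ is strictly increasing and $m$ is strictly decreasing;
\item[(ii)] any $\rho_i$ that meets $M$ occurs only once in $\mathrm{(R)}$, and any $\rho'_i$ that meets $m$ occurs only once in $\mathrm{(R')}$;
\item[(iii)] any $\rho_i$ that meets $m$ is increasing.
\end{enumerate}
Then every Borel function on $J_{\tau_0}$ has a Borel extension to $(0,\infty)$ that satisfies both relations for all but countably many $\tau$.
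\end{lem}

\begin{proof}
Put $J_\infty=\bigcup_\tau J_\tau$. Consider the pairs $(\tau_1,f)$, where $\tau_0\le\tau_1\le\infty$ and $f$ is a Borel extension to $J_{\tau_1}$ satisfying both relations for all but countably many $\tau\le\tau_1$. Order them by extension. Every chain has an upper bound: take the union along a cofinal sequence, and assign arbitrary values at any missing endpoints. By Zorn's lemma, there is a maximal pair. If $\tau_1=\infty$, we extend $f$ by zero and are done. Suppose that $\tau_1<\infty$.

Choose $\tau_2>\tau_1$ so close that, on $(\tau_1,\tau_2]$, distinct argument functions do not meet and none takes the value $m(\tau_1)$ or $M(\tau_1)$. By (iii), each $\rho_i$ either stays in $J_{\tau_1}$ on this interval or stays above it. Those that stay above are increasing and equal $M(\tau_1)$ at $\tau_1$. By (i) and (ii), we can number them so that $M=\rho_1>\dots>\rho_p$ on $(\tau_1,\tau_2]$, with $p\ge1$.

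If $p=1$, relation (R) defines $f$ on $(M(\tau_1),M(\tau_2)]$. If $p\ge2$, set $f=0$ on $(\rho_p(\tau_2),\rho_1(\tau_2)]$, and define
\[
\theta_0=\tau_2,\qquad \rho_{p-1}(\theta_{n+1})=\rho_p(\theta_n).
\]
This sequence decreases to $\tau_1$, the only point of $[\tau_1,\tau_2]$ where $\rho_{p-1}=\rho_p$. For $\tau\in(\theta_{n+1},\theta_n]$ and $i<p$, we have $\rho_i(\tau)>\rho_p(\theta_n)$. By induction on $n$, relation (R) therefore defines $f(\rho_p(\tau))$ from values already assigned.

In both cases, $f$ is now a Borel function on $[m(\tau_1),M(\tau_2)]$ that satisfies (R) on $(\tau_1,\tau_2]$. Each argument of (R$'$) stays in this enlarged interval or stays below it. The same construction, with the inequalities reversed, extends $f$ to $J_{\tau_2}$ so that (R$'$) also holds. This contradicts maximality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}(a)]
Replacing $F(a,b)$ by $F(b,a)$ exchanges the roles of $a$ and $c$ in \eqref{assoc}. Up to this exchange, a line meeting $\Delta$ has one of the following forms, with a parameter $t>0$:
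\begin{itemize}
\item[I.] $(a,b,c)=(t,At+B,1)$, where $A,B\ge0$ are not both zero;
\item[II.] $(a,b,c)=(t,1,At+B)$, where $A>0$ and $B\ge0$.
\end{itemize}
Indeed, its homogeneous equation has coefficients of both signs. We are in case II if those of $a$ and $c$ have strictly opposite signs, and in case I otherwise. On the line $c=a$, every symmetric $F$ is a solution, so we exclude that line.

Let $E(t)$ be the relation \eqref{four} at the parameter $t$, with any term of constant argument deleted. It suffices to find Borel functions, arbitrarily prescribed on a fixed nondegenerate interval, that satisfy $E(t)$ for all but countably many $t$. To see this, take a countable subfield $K\subset\Rr$ containing $A$, $B$ and the exceptional parameters, and redefine $f=0$ on $K$. For $t\in K$, all terms of \eqref{four} vanish. For $t\notin K$, the constant arguments lie in $K$ and the others do not, so \eqref{four} reduces to $E(t)$.

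\emph{Case I.} The arguments are
\[
r_1=\frac t{At+B},\quad r_2=(A+1)t+B,\quad r_3=\frac t{At+B+1},\quad r_4=At+B.
\]
They are pairwise distinct functions, and the nonconstant ones are increasing. Lemma~\ref{lem:extend} applies with $\tau_0=1$, taking $E(\tau)$ for (R) and $E(1/\tau)$ for (R$'$). The initial interval contains the distinct points $r_3(1)$ and $r_2(1)$.

\emph{Case II.} The arguments are
\[
r_1=t,\quad r_2=\frac{t+1}{At+B},\quad r_3=\frac t{At+B+1},\quad r_4=\frac1{At+B}.
\]
Only $r_2$ can be constant, and it is so exactly when $A=B$. Since $r_3$ increases from $0$ and $r_4$ decreases to $0$, they agree at a unique $\tau_0>0$. The homography
\[
\sigma(\tau)=\frac{B+1}{A\tau+B-A}
\]
satisfies $r_3\circ\sigma=r_4$ and is a decreasing bijection from $[\tau_0,\infty)$ onto $(0,\tau_0]$. Take $E(\tau)$ for (R$'$). Obtain (R) by eliminating $f(r_4(\tau))$ between $E(\tau)$ and $E(\sigma(\tau))$. These two relations together are equivalent to $E(\tau)$ and $E(\sigma(\tau))$. The arguments of (R) are
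\[
r_1,\quad r_1\circ\sigma,\quad r_2,\quad r_2\circ\sigma,\quad r_3,\quad r_4\circ\sigma,
\]
with $r_2$ and $r_2\circ\sigma$ absent if $A=B$.

The first four are strictly greater than $r_4$ on $[\tau_0,\infty)$. The last two are increasing and equal $r_4$ at $\tau_0$. Hence $m=r_4$, and (iii) holds. The functions $r_i$ and $r_i\circ\sigma$ agree at $\tau_0$ and vary in opposite directions, so their maximum is increasing. This gives (i).

It remains to check (ii). The arguments of (R$'$) are pairwise distinct. In (R), neither $r_3$ nor $r_4\circ\sigma$ meets $M$. Indeed, $r_3<r_1$; if $A\ne B$ we use $r_4\circ\sigma<r_2\circ\sigma$, and if $A=B$ then $r_4\circ\sigma=r_3$. The first four arguments differ from these two at $\tau_0$. Their limits at infinity are $\infty$, $0$, $1/A$ and $1/B$, so they are pairwise distinct when $B>0$. When $B=0$, the only possible coincidence is between $r_1(\tau)=\tau$ and $r_2(\sigma(\tau))=\tau+(1-A)/A$. It requires $A=1$, which is the excluded line.

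Thus Lemma~\ref{lem:extend} applies. The initial interval is nondegenerate because $r_3<r_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}(b)]
Let $K_0\subset\Rr$ be a countable field over which all the lines are defined. Choose $\theta\in(0,1)$ transcendental over $K_0$, and put $K=K_0(\theta)$. On this field of rational functions, let $v$ be the order of vanishing at $\theta=0$, and let $\partial$ be differentiation with respect to $\theta$. For $x\in K\cap(0,1)$, set
\begin{equation}\label{exotic}
u(x)=xv(x)+(1-x)v(1-x)\quad(\alpha=1),\qquad u(x)=\partial x\quad(\alpha=2),
\end{equation}
and put $u=0$ elsewhere. Then $u(\theta)\ne0$, and $u$ vanishes on $K_0$. For positive $a,b\in K$, the corresponding $F(a,b)$ is
\[
av(a)+bv(b)-(a+b)v(a+b)\qquad\text{or}\qquad b\,\partial a-a\,\partial b.
\]
Both expressions satisfy \eqref{assoc} on $K$.

Parametrize one of the lines affinely over $K_0$. If the parameter lies in $K$, the equation holds by what we just observed. Otherwise, each argument is either a constant in $K_0$ or lies outside $K$, so all terms vanish.
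\end{proof}

The formulas \eqref{exotic} are those of the classical irregular solutions, which show that measurability cannot be dropped from Theorem~\ref{thm:main} when $\alpha\in\{1,2\}$. Use them on all of $(0,1)$, with a homomorphism $v:((0,\infty),\times)\to(\Rr,+)$ such that $v(2)=0$ and $v(3)=1$, or with a nonzero derivation $\partial$ of $\Rr$. This gives a nonzero solution on $\Delta$ with $u(1/2)=0$. By the argument of Corollary~\ref{cor}, it cannot agree almost everywhere with a multiple of $s_\alpha$.

\end{document}
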